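# Joint Pricing and Resource Allocation: A Short Proof by Endpoint Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the online problem of Xu, Wang, Wang and Jiang, in which a seller stocks $m$ suppliers, posts one price, and then ships to $n$ consumers whose demands are linear in the price and noisy. Their main theorem asserts a regret of $\tilde O(\sqrt{Tmn}+mn)$ with high probability. We give an elementary proof that a polynomial-time algorithm attains the stronger bound $\tilde O(\sqrt{T(m+n)})$ under the same assumptions, which allow noise of infinite variance. The algorithm posts only the lowest and the highest price that it has not yet eliminated. The proof consists of three short lemmas, and its only outside ingredient is the Chernoff bound. A change of algorithm is necessary: the original one has linear regret on a noiseless instance with $m=n=1$.

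## 1 Introduction

In *dynamic pricing*, a seller learns how demand responds to price while paying for each experiment. In *resource allocation*, the seller decides which stock should serve which customer. Xu et al. (2025) combine the two. The price then moves both the objective and the constraints of a transportation program, and the expected cost is neither convex nor smooth. We show that their regret guarantee can be reached without studying the shape of this cost.

**Problem Setting.** In each period $t=1,\dots,T$:

1. The seller chooses a price $p_t\in[0,p_{\max}]$ and inventories $\vec I_t\in\mathcal I:=\{\vec I\in\mathbb R_+^m:\|\vec I\|_1\le I_{\max}\}$, and pays $\langle\vec\gamma,\vec I_t\rangle$.
2. The seller observes the demand vector $\vec D_t(p_t)\in\mathbb R^n$.
3. The seller ships optimally and earns $h(\vec I_t,p_t,\vec D_t(p_t))$. Unsold stock perishes.

With unit shipping costs $C_{i,j}\ge0$ and $x_+:=\max\{x,0\}$, the shipping profit is

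$$
h(\vec I,p,\vec D):=\max_{X\in\mathbb R_+^{m\times n}}\Big\{\sum_{i,j}(p-C_{i,j})X_{i,j}\ :\ \sum_jX_{i,j}\le I_i\ \ \forall i,\quad \sum_iX_{i,j}\le (D_j)_+\ \ \forall j\Big\}.
$$

For nonnegative demands this is $-g$ in the notation of Xu et al. The positive part matters only for demands that our algorithm simulates.

**Assumptions.** We use those of Xu et al. (2025).

1. Demand is $\vec D_t(p)=\vec a-\vec bp+\vec N_t$, where the vectors $\vec N_t$ are i.i.d. with mean zero. It is nonnegative for all $p\in[0,p_{\max}]$.
2. We have $\|\vec\gamma\|_\infty\le\gamma_{\max}$, $\|\vec a\|_\infty\le a_{\max}$ and $\|\vec b\|_\infty\le b_{\max}$. These bounds, like $I_{\max}$ and $p_{\max}$, are known constants.
3. The seller knows $\vec\gamma$ and $\{C_{i,j}\}$, but not $\vec a$, $\vec b$ or the law of the noise.

The two sign conditions are implicit in that paper: its shipping program is infeasible at a negative demand, and its Lemma B.3 sorts the costs upward from $0$. The noise may be unbounded, and its coordinates may be dependent.

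**Goals and Metrics.** The expected cost, its minimum over inventories, and the regret are

$$
Q(\vec I,p):=\langle\vec\gamma,\vec I\rangle-\mathbb E\,h(\vec I,p,\vec D_t(p)),\qquad W(p):=\min_{\vec I\in\mathcal I}Q(\vec I,p),
$$

$$
Reg:=\sum_{t=1}^T\Big(Q(\vec I_t,p_t)-\min_{p\in[0,p_{\max}]}W(p)\Big).
$$

### 1.1 Summary of Results

Theorem 3.1 of Xu et al. (2025) states that their lower-confidence-bound (LCB) meta-algorithm has regret $\tilde O(\sqrt{Tmn}+mn)$ with probability at least $1-\epsilon$.

1. **A short proof of the guarantee.** We prove the bound $\tilde O(\sqrt{T(m+n)})$ for a polynomial-time algorithm with the same assumptions, feedback, benchmark and confidence level. This implies their bound, since $m+n\le2mn$.
2. **The algorithm must be replaced.** As a claim about the LCB meta-algorithm itself, the theorem is false, and so is the piecewise convexity on which its proof rests (Proposition C.1). The choice of algorithm is the only part of the statement that we do not retain.

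The closest earlier proof is in the authors' revision, Xu et al. (rev.), which also replaces the algorithm. It uses ridge regression, a self-normalized martingale inequality and a determinant potential. It assumes bounded noise and its bound contains a term of order $n\sqrt T$, so it does not recover the original guarantee. Our proof recovers that guarantee and needs none of these three tools.

## 2 Algorithm

**Units.** Let $P:=\max\{p_{\max},\gamma_{\max}\}$ and $S:=\max\{I_{\max},a_{\max},b_{\max}p_{\max}\}$. Dividing prices and unit costs by $P$, and quantities by $S$, preserves the model and divides the regret by the constant $PS$. We therefore assume

$$p_{\max},\ \gamma_{\max},\ I_{\max},\ a_{\max},\ b_{\max}p_{\max}\ \le\ 1 .$$

Then $0\le h\le1$ and $-2\le Q\le1$. Inequalities, absolute values, minima and positive parts of vectors are taken coordinatewise.

**Shortfall level.** The *shortfall level* of a random variable $Y\ge0$ is the solution $x$ of

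$$\mathbb E\,(x-Y)_+=\frac1n. \tag{1}$$

The left side is continuous and unbounded in $x$, vanishes for $x\le0$, and increases strictly wherever it is positive. So the solution exists and is unique and positive. The level of a finite sample is that of its empirical distribution, and the level of a sample of vectors is taken coordinatewise. Translating a sample translates its level by the same amount.

> **Algorithm 1: Endpoint Elimination**
>
> **Initialization:** Let $\mathcal P:=\{ip_{\max}/T: i=0,\dots,T\}$ and $k_0:=\lceil6(m+n)\log(6nT/\epsilon)\rceil$. Set $\vec I(p):=\vec 0$ for all $p\in\mathcal P$.
>
> **For** epoch $\tau=1,2,\dots$, stopping as soon as $T$ periods have been played:
>
> 1. Let $\Delta_\tau:=3^{-\tau}$, $k_\tau:=9^\tau k_0$, $L:=\min\mathcal P$ and $U:=\max\mathcal P$.
> 2. Play $(\vec I(L),L)$ for $k_\tau$ periods, and then $(\vec I(U),U)$ for $k_\tau$ periods. Index these periods by $s=1,\dots,2k_\tau$. Let $\vec\theta$ and $\vec\theta'$ be the shortfall levels of the first and the second demand sample.
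> 3. For each $p=L+\lambda(U-L)\in\mathcal P$, with $\lambda:=0$ if $L=U$, define
> $$\hat Q(\vec I,p):=\langle\vec\gamma,\vec I\rangle-\frac1{k_\tau}\sum_{s=1}^{k_\tau}h\big(\vec I,\ p,\ \vec D_s(L)+\lambda(\vec\theta'-\vec\theta)\big).$$
> Let $\vec I(p)$ minimize $\hat Q(\cdot,p)$ over $\mathcal I$, and let $\hat W(p)$ be the minimum.
> 4. Delete from $\mathcal P$ every $p$ with $\hat W(p)>\min_{q\in\mathcal P}\hat W(q)+18\Delta_\tau$.

### 2.1 Overview: Two Prices and One Statistic

The prices $L$ and $U$ survived the previous epoch, so posting them costs little. Every other candidate lies between them, and a change of price only translates the demand. We can therefore simulate the demand at any candidate by interpolation, which does not amplify errors, however close $L$ and $U$ are.

It remains to estimate the translation from $L$ to $U$. Sample means are vulnerable to heavy tails, and adding their errors over the consumers loses a factor of $n$. The shortfall level avoids both problems. It ignores the upper tail, and by (1) the average shortfalls of all $n$ consumers add up to exactly $1$.

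## 3 Regret Analysis

**Theorem 3.1 (Regret).** *For every $\epsilon\in(0,1)$, with probability at least $1-\epsilon$, Algorithm 1 satisfies*

$$Reg\le324\sqrt{k_0T}+n+1$$

*in the units of Section 2. In particular, its regret is $\tilde O(\sqrt{T(m+n)})$, and hence $\tilde O(\sqrt{Tmn}+mn)$. Here $\tilde O$ hides only the constant $PS$ and factors of $\log T$ and $\log\frac1\epsilon$.*

The proof uses three lemmas, which are proved in Appendix D. The first says that a relative error in the demands is paid for only once, regardless of the number of consumers.

**Lemma 3.2 (Stability).** *Let $\vec I,\vec I'\in\mathcal I$ and $p,p'\in[0,p_{\max}]$. Suppose that $\vec D,\vec w\ge0$, $\delta\in[0,1]$ and $|\vec D'-\vec D|\le\delta\vec D+\vec w$. Then*

$$|h(\vec I',p',\vec D')-h(\vec I,p,\vec D)|\le\delta+\|\vec w\|_1+\|\vec I'-\vec I\|_1+|p'-p|.$$

The second says that the shortfall level is estimated with a small relative error.

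**Lemma 3.3 (Shortfall level).** *Let $Y\ge0$ have mean at most $1$ and shortfall level $\sigma$. Let $\ell$ be the shortfall level of a sample of $k$ independent copies of $Y$. For $\Delta\in(0,1]$,*

$$\Pr\big[|\ell-\sigma|>\Delta\ell\big]\le2e^{-k\Delta^2/(6n)}.$$

Together they show that two prices suffice to evaluate every remaining decision.

**Lemma 3.4 (Uniform accuracy).** *In each completed epoch $\tau$, with probability at least $1-\epsilon/T$, the function built in Step 3 satisfies*

$$|\hat Q(\vec I,p)-Q(\vec I,p)|\le9\Delta_\tau\qquad\text{for all }\vec I\in\mathcal I,\ p\in\mathcal P. \tag{2}$$

*Proof of Theorem 3.1.* There are at most $T$ epochs, so with probability at least $1-\epsilon$, (2) holds in every completed one. Assume this. Then also $|\hat W-W|\le9\Delta_\tau$ on $\mathcal P$.

Let $p^\circ$ minimize $W$ over the initial grid. It is never deleted, because $\hat W(p^\circ)\le W(q)+9\Delta_\tau\le\hat W(q)+18\Delta_\tau$ for all $q\in\mathcal P$. Hence every $p$ that survives epoch $\tau$ satisfies

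$$Q(\vec I(p),p)\le\hat W(p)+9\Delta_\tau\le\hat W(p^\circ)+27\Delta_\tau\le W(p^\circ)+36\Delta_\tau .$$

Since $36\Delta_{\tau-1}=108\Delta_\tau$, each decision played in an epoch $\tau\ge2$ costs at most $W(p^\circ)+108\Delta_\tau$. This also holds for $\tau=1$, as $-2\le Q\le1$.

A period $t$ of epoch $\tau$ has $t\le2(k_1+\dots+k_\tau)\le\frac94k_\tau$, so $\Delta_\tau=\sqrt{k_0/k_\tau}\le\frac32\sqrt{k_0/t}$. Therefore

$$\sum_{t=1}^T\big(Q(\vec I_t,p_t)-W(p^\circ)\big)\le162\sum_{t=1}^T\sqrt{k_0/t}\le324\sqrt{k_0T}.$$

Rounding an optimal price to the grid changes the price and each demand by at most $1/T$. Lemma 3.2 with $\delta=0$ gives $W(p^\circ)\le\min_pW(p)+(n+1)/T$, which proves the explicit bound.

The $\tilde O$ form follows when $n\le T$. When $n>T$, it follows from $Reg\le3T\le3\sqrt{Tn}$. ∎

## A Related Works

**Pricing and Allocation.** The model and the target bound are due to Xu et al. (2025). Their argument splits the price range into $mn+1$ intervals, runs a three-stage convex search on each, and schedules the searches by confidence bounds.

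Xu et al. (rev.) replace this by an algorithm called OCSAA. It translates past demands to each candidate price and minimizes an optimistic sample average. We share with that work the translation of samples, the split into translation error and sampling error, the grid argument for the sampling error, and the use of one linear program per grid price. The case $\delta=0$ of Lemma 3.2 is their LP regularity lemma. They also prove an $\Omega(\sqrt T)$ lower bound, so the exponent of $T$ in Theorem 3.1 is optimal.

**Reusing Samples Across Decisions.** Chen et al. (2019) combine pairs of test prices with residual samples in joint pricing and inventory control. Miller et al. (2021) optimize over location families by shifting samples. Jagadeesan et al. (2022) obtain $\tilde O(\sqrt T)$ regret for such families without convexity, taking the base distribution as an input. Zhang et al. (2026) observe that, for linear demand with additive noise, uncensored data at two prices allow every price and inventory to be evaluated.

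**Elimination.** Our outer loop is successive elimination (Even-Dar et al., 2006). Playing the two endpoints is the one-dimensional case of exploring with a barycentric spanner (Awerbuch and Kleinberg, 2008), or with an optimal design on the surviving actions (Lattimore and Szepesvári, 2020, Chapter 22).

**Shortfall Risk.** Up to sign, (1) defines a shortfall risk measure in the sense of Föllmer and Schied (2002). Prashanth and Bhat (2019) study the concentration of its empirical version. Ramaswamy and Prashanth (2025) use convexity and monotonicity to turn an error in the defining equation into an error in its root, as we do in Lemma 3.3. Our contribution is to use this statistic, at threshold $1/n$, to estimate the demand translation, and to pair its relative error with Lemma 3.2.

## B Algorithm Details

For a sorted sample $y_1\le\dots\le y_k$, we have $\sum_s(x-y_s)_+=\max_{0\le r\le k}(rx-y_1-\dots-y_r)$. Its shortfall level is therefore

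$$\min_{1\le r\le k}\frac{k/n+y_1+\dots+y_r}{r}.$$

For a fixed price, minimizing $\hat Q(\cdot,p)$ is one linear program, whose variables are $\vec I$ and one shipping matrix per sample. There are $O(\log T)$ epochs and $T+1$ grid prices. Algorithm 1 thus solves $O(T\log T)$ linear programs, each with $O(Tmn)$ variables and constraints.

## C More Discussions

**Why the algorithm must change.** Lemma B.4 of Xu et al. (2025) asserts that $W$ is convex on each interval into which the costs $C_{i,j}$ divide the price range. However, the inventory cost can create a concave kink inside such an interval.

**Proposition C.1.** *Take $m=n=1$, $p_{\max}=I_{\max}=1$, $C_{1,1}=0.2$, $\gamma_1=0.7$ and the noiseless demand $D(p)=2-p$. Then $W$ is not convex on $[0.2,1]$, and the LCB meta-algorithm of Xu et al. (2025) has regret at least $T/10$.*

The proof is in Appendix D.4. Theorem 3.1 does not depend on it.

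**What the proof removes.** The table compares our argument with that of the revision.

| | Xu et al. (rev.) | This paper |
|---|---|---|
| Estimating the translation | Projected ridge regression | Difference of two shortfall levels |
| Concentration | Hoeffding's inequality and a self-normalized martingale bound | Chernoff bound for i.i.d. scalars |
| Summing the regret | Determinant and trace bounds for design matrices | $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ |
| Polynomial time | Separate analysis of an approximate oracle | The algorithm as analyzed |
| Noise | Bounded, with a known bound | No upper tail condition beyond a finite mean |
| Regret from translation | $\tilde O(n\sqrt T)$ | $\tilde O(\sqrt{nT})$ |

OCSAA has the advantage of not needing $T$ in advance. Algorithm 1 takes $T$ as an input, as does the algorithm in the original theorem.

## D Proof Details

We use the Chernoff bound in the following form. If $Z_1,\dots,Z_k$ are i.i.d. in $[0,1]$ with mean at most $\mu$, and $\Delta\in(0,1]$, then

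$$\Pr\Big[\Big|\frac1k\sum_{s=1}^kZ_s-\mathbb EZ_1\Big|>\Delta\mu\Big]\le2e^{-k\mu\Delta^2/3}. \tag{3}$$

This follows from Bernstein's inequality (Boucheron et al., 2013, Chapter 2), since the variance is at most $\mu$.

### D.1 Proof of Lemma 3.2

Replacing $\vec D'$ by its positive part preserves both $h$ and the hypothesis, so assume $\vec D'\ge0$. The hypothesis gives

$$(1-\delta)\vec D\le\vec D'+\vec w\qquad\text{and}\qquad(1-\delta)\vec D'\le\vec D+\vec w .$$

Take an optimal shipping matrix for either of the two triples and multiply it by $1-\delta$. This loses at most $\delta$, since $h\le1$.

The result exceeds the other triple's demands by at most $\vec w$, and its inventories by at most $|\vec I'-\vec I|$. Cancelling at most $\|\vec w\|_1+\|\vec I'-\vec I\|_1$ units of shipments makes it feasible for that triple, and each cancelled unit earned at most $1$.

Finally, at most one unit is shipped in total, so switching to the other price loses at most $|p'-p|$. ∎

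### D.2 Proof of Lemma 3.3

Let $Y_1,\dots,Y_k$ be the sample and put $\phi(x):=\frac nk\sum_s(x-Y_s)_+$, so that $\phi(\ell)=1$. Since $Y_s\ge0$, the ratio $\phi(x)/x=\frac nk\sum_s(1-Y_s/x)_+$ is nondecreasing for $x>0$.

If $\sigma\ge\ell$, this gives $1\le\sigma/\ell\le\phi(\sigma)$. If $\sigma\le\ell$, it gives $\phi(\sigma)\le\sigma/\ell\le1$. In both cases,

$$|\sigma/\ell-1|\le|\phi(\sigma)-1|.$$

By (1), $1/n\ge\sigma-\mathbb EY$, so $\sigma\le2$. The variables $Z_s:=(\sigma-Y_s)_+/2$ thus lie in $[0,1]$ and have mean $\mu=1/(2n)$. By (3), $\Pr[|\phi(\sigma)-1|>\Delta]\le2e^{-k\Delta^2/(6n)}$. ∎

### D.3 Proof of Lemma 3.4

Condition on the earlier epochs. This fixes $\mathcal P$, $L$ and $U$. The noise in the current epoch is still i.i.d., because the epoch lengths are deterministic. Write $k=k_\tau$, $\Delta=\Delta_\tau\le\frac13$ and $\beta=\epsilon/(6nT)$. Then

$$k\Delta^2=k_0\ge6(m+n)\log(1/\beta).$$

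We compare both $\hat Q$ and $Q$ with the ideal sample average

$$\bar Q(\vec I,p):=\langle\vec\gamma,\vec I\rangle-\frac1k\sum_{s=1}^kh(\vec I,p,\vec D_s(p)).$$

**Translation error.** Let $\vec Y_s:=\min_{p\in[0,p_{\max}]}\vec D_s(p)=\vec a-p_{\max}\vec b_++\vec N_s$. These vectors are i.i.d. and nonnegative, and each coordinate has mean at most $1$. Let $\vec\sigma$ be their shortfall level. Let $\vec\ell$ and $\vec\ell'$ be the levels of the samples $\vec Y_1,\dots,\vec Y_k$ and $\vec Y_{k+1},\dots,\vec Y_{2k}$.

The two observed samples are translates of these, so $\vec\theta'-\vec\theta=\vec\ell'-\vec\ell-(U-L)\vec b$. The simulated demand at $p=L+\lambda(U-L)$ is therefore

$$\vec D_s(L)+\lambda(\vec\theta'-\vec\theta)=\vec D_s(p)+\lambda(\vec\ell'-\vec\ell),\qquad 0\le\lambda\le1. \tag{4}$$

Apply Lemma 3.3 to each coordinate of both samples. Except with probability $4n\beta$, we have $|\vec\ell-\vec\sigma|\le\Delta\vec\ell$ and $|\vec\ell'-\vec\sigma|\le\Delta\vec\ell'$. In that case $\vec\ell'\le\frac{1+\Delta}{1-\Delta}\vec\ell\le2\vec\ell$. Since $\vec Y_s\le\vec D_s(p)$, we get for all $s$ and $p$

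$$|\vec\ell'-\vec\ell|\ \le\ \Delta(\vec\ell+\vec\ell')\ \le\ 3\Delta\vec\ell\ \le\ 3\Delta\vec D_s(p)+3\Delta(\vec\ell-\vec Y_s)_+ .$$

Now apply Lemma 3.2 to (4), with $\delta=3\Delta\le1$ and $\vec w=3\Delta(\vec\ell-\vec Y_s)_+$, and average over $s\le k$. On all of $\mathcal I\times\mathcal P$,

$$|\hat Q-\bar Q|\ \le\ 3\Delta+3\Delta\sum_{j=1}^n\frac1k\sum_{s=1}^k(\ell_j-Y_{s,j})_+\ =\ 6\Delta, \tag{5}$$

because each inner average equals $1/n$ by the definition of $\ell_j$.

**Sampling error.** Consider the pairs $(\vec I,p)\in\mathcal I\times\mathcal P$ in which every $I_i$ is a multiple of $1/T$. There are at most $(T+1)^{m+1}\le\beta^{-(m+1)}$ of them. For each, (3) with $\mu=1$ gives

$$\Pr\big[|\bar Q(\vec I,p)-Q(\vec I,p)|>\Delta\big]\le2e^{-k_0/3}\le2\beta^{2(m+1)}.$$

So, except with probability $2\beta$, we have $|\bar Q-Q|\le\Delta$ at all of these pairs.

Since the epoch is completed, $T\ge k\ge m/\Delta$. Rounding any $\vec I\in\mathcal I$ down to multiples of $1/T$ thus moves it by at most $m/T\le\Delta$ in $\|\cdot\|_1$. The term $\langle\vec\gamma,\vec I\rangle$ cancels in $\bar Q-Q$, so by Lemma 3.2 the rounding changes $\bar Q-Q$ by at most $2\Delta$. Hence

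$$|\bar Q-Q|\le3\Delta\qquad\text{on }\mathcal I\times\mathcal P. \tag{6}$$

Adding (5) and (6) gives (2). The failure probability is at most $(4n+2)\beta\le\epsilon/T$. ∎

### D.4 Proof of Proposition C.1

We work in the original units. Since $D(p)\ge1\ge I$,

$$Q(I,p)=I\big(0.7-(p-0.2)_+\big)\qquad\text{and}\qquad W(p)=-(p-0.9)_+ .$$

Thus $W(0.2)=W(0.9)=0$ and $W(1)=-0.1$, so $W$ is not convex on $[0.2,1]$.

The meta-algorithm runs one agent on $[0,0.2]$ and one on $[0.2,1]$. In its first stage, an agent posts only the three quarter points of its interval. It changes its interval or its stage only when the empirical values of $W$ at two of these points differ by more than a positive threshold (Xu et al., 2025, Algorithm 3).

All six quarter points are at most $0.8$ and there is no noise, so all these empirical values are exactly $0$. Neither agent ever changes its interval or its stage. Every period therefore has cost at least $0$, while the optimum is $-0.1$. ∎

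## E Conclusion

The regret guarantee claimed by Xu et al. (2025) fails for their original algorithm, but Endpoint Elimination attains it, with $mn$ improved to $m+n$. Sampling at the two extreme surviving prices replaces the analysis of adaptive regression by interpolation. Estimating the translation by shortfall levels handles both unbounded noise and the dependence on the number of consumers.
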